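# The Price of Deterministic Cells in Riemannian Companding with Independent Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian companding chooses $K$ cells for each of $m$ latent coordinates from the decoder's average sensitivity, then reconstructs by sampling uniformly within cells. Its known distortion bound carries a factor $m$ and holds only as $K\to\infty$. For independent latent coordinates and Lipschitz decoders, we determine how far this bound can be improved uniformly over dimensions and manifolds. At every $K$, squared geodesic distortion is at most a sum of least actions of one-dimensional incompressible flows. For a common smooth positive sensitivity profile, this gives the exact minimax distortion per coordinate as $m\to\infty$. The classical constant $1/6$ is then out of reach for every deterministic rule based on sensitivities. It is replaced by $\beta$, the least action needed to mix an interval, and $1.265<6\beta<1.305$. Randomization removes the penalty: one random grid offset per coordinate restores $1/6$ in expectation as $K\to\infty$, uniformly over dimensions and manifolds. The lower bounds concern reconstruction error and use high-dimensional manifolds.

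## 1 Introduction

A tokenizer quantizes all latent coordinates together, but it is often calibrated one coordinate at a time. RiCoTA (Anonymous, 2026) does this for manifold-valued data. It gives each latent coordinate a uniform marginal, measures the mean squared decoder speed $\gamma_j(s)$ at position $s$ of coordinate $j$, and places cells with density $\lambda_j\propto\gamma_j^{1/3}$. Its Theorem 1 bounds the joint distortion by

$$
m\cdot\frac1{6K^2}\sum_{j=1}^m\int_0^1\frac{\gamma_j}{\lambda_j^2}+o(K^{-2}),\tag{1}
$$

for a fixed decoder and dimension. The remainder is uncontrolled, so (1) gives no guarantee at a specified alphabet size.

For independent latents and Euclidean outputs, the factor $m$ can be dropped at every $K$, at least when the responses are constant. Curved outputs behave differently. The responses describe the metric where the latents typically lie. In high dimension, the segment from a latent to its reconstruction leaves that region, because its midpoint is too close to the center of the cell. A path that stays typical must keep its coordinates uniformly distributed at all times. Its coordinates therefore move like particles of an incompressible fluid.

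We turn this observation into matching upper and lower bounds. The following results assume independent latent coordinates and a Lipschitz decoder into a complete Riemannian manifold. The minimax statements also assume a common smooth positive response $\gamma$, and we write $\|\gamma\|_{1/3}=(\int_0^1\gamma^{1/3})^3$.

- **A finite-alphabet bound.** Distortion is at most a sum of incompressible-flow actions, with no factor $m$ and no remainder. This bound gives the exact minimax value per coordinate as $m\to\infty$ (Theorem 1).
- **A lower bound for all deterministic rules that see only the responses.** That value is $(\beta+o(1))\|\gamma\|_{1/3}/K^2$ as $K\to\infty$. It equals $\beta/K^2$ at every $K$ when $\gamma\equiv1$. The constant $\beta$ exceeds $1/6$ by between 26% and 31% (Theorem 2).
- **A construction that avoids the penalty.** Randomly offset cells have expected distortion at most $(1/6+o(1))\|\gamma\|_{1/3}/K^2$ per coordinate, uniformly in the dimension and the manifold. This is optimal (Theorem 3).

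In this setting, the best dimension-free replacement for the factor $m$ in (1) is thus $6\beta$ for deterministic cells and, as $K\to\infty$, $1$ for randomized cells.

## 2 Problem Setup

**Core notation.** A *representation* consists of a smooth, connected, complete Riemannian manifold $(\mathcal M,g)$ and a Lipschitz decoder $\mathcal D:[0,1]^m\to\mathcal M$. Except where stated, the latent $U$ is uniform on $[0,1]^m$. We absorb RiCoTA's distance scale into $g$. The responses are

$$
\gamma_j(s)=\mathbb E[\Gamma_j(U)\mid U_j=s],\qquad \Gamma_j(u)=\|\partial_j\mathcal D(u)\|_g^2 .
$$

Coordinate $j$ has a partition $\mathcal P_j$ of $[0,1]$ into at most $K$ intervals $B_{j,k}$, of widths $\Delta_{j,k}$. The code $C$ records the box containing $U$. The reconstruction $\widetilde U$ is a fresh uniform point of that box, and the distortion is

$$
J=\mathbb E\,d_g^2\big(\mathcal D(U),\mathcal D(\widetilde U)\big).
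$$

**Minimax distortion.** For a smooth positive $\gamma$ on $[0,1]$, let $\mathcal R_m(\gamma)$ be the class of representations with $\gamma_j=\gamma$ for all $j$. Define

$$
R^{\rm det}_{m,K}(\gamma)=\frac1m\inf_{\mathcal P_1,\dots,\mathcal P_m}\ \sup_{\mathcal R_m(\gamma)}J .
$$

This is the best guarantee available to a deterministic rule that sees the responses exactly. Different coordinates may use different partitions. Define $R^{\rm rand}_{m,K}(\gamma)$ in the same way, with the infimum over laws of $(\mathcal P_1,\dots,\mathcal P_m)$ and with $J$ averaged over that law.

Some restriction on dependence is necessary. If $U_1=U_2$ and $\mathcal D(u)=c(u_1-u_2)^2$, every response vanishes while $J$ grows without bound in $c$. Responses therefore cannot control finite-alphabet distortion for arbitrary latent laws.

## 3 Incompressible Flows and Offset Companders

### 3.1 Scalar channels and least action

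A *channel* is a probability law $\nu$ on $[0,1]^2$ whose marginals are both the uniform law $\mathrm{Leb}$. A partition $\mathcal P$ gives the channel

$$
\nu_{\mathcal P}=\sum_k\Delta_k\,\mathrm{Unif}(B_k)\otimes\mathrm{Unif}(B_k).
$$

We write $J(\nu_1,\dots,\nu_m)$ for the distortion when the pairs $(U_j,\widetilde U_j)$ are independent with laws $\nu_j$.

A *flow for $\nu$* is a random absolutely continuous path $(x_t)_{t\in[0,1]}$ such that

- $x_t$ is uniform on $[0,1]$ for every $t$;
- $(x_0,x_1)\sim\nu$;
- $\mathbb E\int_0^1\dot x_t^2\,dt<\infty$.

These are the generalized incompressible flows of Brenier (1989). Taking the infimum over flows for $\nu$, put

$$
\mathcal A(\nu,\gamma)=\inf\ \mathbb E\int_0^1\gamma(x_t)\dot x_t^2\,dt,\qquad \beta=\mathcal A(\mathrm{Leb}\otimes\mathrm{Leb},1).\tag{2}
$$

Thus $\beta$ is the least action that makes a particle's final position independent of its initial position. Without the uniformity constraint at intermediate times, straight paths would give $1/6$. Finally, let

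$$
a_K(\gamma)=\inf_{\mathcal P}\mathcal A(\nu_{\mathcal P},\gamma),
$$

where $\mathcal P$ has at most $K$ intervals.

### 3.2 Randomly offset cells

Let $\lambda$ be a continuous positive probability density on $[0,1]$, and let $A(s)=\int_0^s\lambda$. RiCoTA uses the boundaries $A^{-1}(k/K)$. We instead draw $\theta\sim\mathrm{Unif}(0,1)$ and use the interior boundaries

$$
A^{-1}\Big(\frac{k+\theta}{K-1}\Big),\qquad k=0,\dots,K-2.\tag{3}
$$

There are still $K$ cells. Each coordinate draws its own independent offset once, at calibration. The sampling rule is unchanged, and no further shared randomness is needed.

## 4 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1 (Finite-alphabet bound and sharpness).**

(a) *For every representation with independent latents and all channels $\nu_1,\dots,\nu_m$,*

$$
J(\nu_1,\dots,\nu_m)\le\sum_{j=1}^m\mathcal A(\nu_j,\gamma_j).\tag{4}
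$$

(b) *For every smooth positive $\gamma$ and every $K\ge1$, we have $R^{\rm det}_{m,K}(\gamma)\le a_K(\gamma)$ and*

$$
\lim_{m\to\infty}R^{\rm det}_{m,K}(\gamma)=a_K(\gamma).
$$

The lower bound uses $\mathcal M=\mathbb R^m$ with a smooth diagonal metric, and $\mathcal D$ is the inclusion. Reconstruction before quantization is therefore exact. The latent covariance and mean pullback metric are diagonal, so the coordinates form a valid canonical frame for RiCoTA, up to centering and scaling.

**Theorem 2 (Cost of deterministic cells).** *Every interval partition satisfies*

$$
\mathcal A(\nu_{\mathcal P},1)=\beta\sum_k\Delta_k^3,\tag{5}
$$

*so $a_K(1)=\beta/K^2$ for all $K$. For every smooth positive $\gamma$,*

$$
\lim_{K\to\infty}K^2a_K(\gamma)=\beta\,\|\gamma\|_{1/3},\tag{6}
$$

*and cube-root cells attain this limit. Moreover,*

$$
1.265<2\arccos^2(7/10)\le6\beta\le2\big(1-3^{-3/2}\big)^2<1.305.\tag{7}
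$$

RiCoTA's allocation is therefore asymptotically minimax among deterministic response-based rules, but with a larger constant than its scalar analysis suggests. There is no conflict with (1), which fixes the representation before letting $K$ grow.

**Theorem 3 (Random offsets remove the penalty).** *Let $\bar\nu_K$ be the average of $\nu_{\mathcal P}$ over the offset in (3). For continuous $\gamma\ge0$ and continuous positive $\lambda$,*

$$
\limsup_{K\to\infty}K^2\mathcal A(\bar\nu_K,\gamma)\le\frac16\int_0^1\frac{\gamma}{\lambda^2}.\tag{8}
$$

*For every smooth positive $\gamma$,*

$$
\lim_{K\to\infty}\ \sup_{m\ge1}\Big|K^2R^{\rm rand}_{m,K}(\gamma)-\tfrac16\|\gamma\|_{1/3}\Big|=0.\tag{9}
$$

*For all $m\ge1$ and $K\ge3$,*

$$
\frac1{6K^2}\le R^{\rm rand}_{m,K}(1)\le\frac{K+3}{6(K-1)^3}.\tag{10}
$$

The upper bounds hold on average over offsets, so each representation has some fixed offsets that achieve them. Theorems 1 and 2 show that the responses alone cannot identify those offsets.

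The deterministic upper bound also allows dependence between tokens.

**Proposition 1 (Dependent tokens).** *Suppose that $U$ has uniform marginals and is uniform on its box conditional on $C$. The law of $C$ is otherwise arbitrary. Then*

$$
J\le\beta\sum_{j,k}\Delta_{j,k}^3\operatorname*{ess\,sup}_{B_{j,k}}\gamma_j.\tag{11}
$$

*If the cells are cube-root cells and each $\gamma_j$ is positive and varies by a factor of at most $\kappa$ on each cell, then $J\le\kappa\beta K^{-2}\sum_j\|\gamma_j\|_{1/3}$.*

The hypothesis holds for RiCoTA's dequantized latents whenever the original latents have uniform marginals. With responses measured at the dequantized latents, (11) bounds the mean squared distance between two reconstructions of the same code.

## 5 Related Work

**High-rate quantization.** The cube-root law is classical (Bennett, 1948; Gray & Neuhoff, 1998). Misra et al. (2011) obtain additive high-rate formulas for a fixed real-valued function of separately quantized inputs. Anonymous (2026) treats geodesic distortion and proves (1). These results fix the function and the dimension. Ours hold at finite $K$, or uniformly in both.

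**Dimension-free inequalities.** The closest upper-bound technique is the Maurey–Pisier argument (Pisier, 1986), which joins independent Gaussians by a stationary rotation. Our proof of (4) follows that pattern with an arbitrary flow. Passing the rotation through the Gaussian distribution function gives $6\beta\le\sqrt3\pi/4\approx1.360$. We improve this value and characterize the optimal constant. Using empirical measures of many coordinates to obtain a converse resembles the method of Gozlan (2009).

**Incompressible flows.** The variational problem (2) is due to Brenier (1989); see also Ambrosio & Figalli (2009). On an interval it also arises for permutation processes (Rahman et al., 2019; Kotowski & Virág, 2022). Rahman et al. identify the unique minimizer for reversal and ask about minimal paths to the independent coupling. Our lower estimate for $\beta$ refines their great-circle argument in $L^2$.

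**Randomized quantization.** Random grid shifts are standard in dithered quantization (Ziv, 1985), including distribution-preserving versions (Li et al., 2010). Theis & Agustsson (2021) show that shared randomness can help under an exact realism constraint. The gain here has a different source. With independent within-cell resampling, offsets give no gain for Euclidean outputs, but they remove a worst-case loss caused by curvature.

## 6 Curvature and Alphabet Size in Examples

The penalty cannot occur on flat tori or hyperbolic spaces. Most of it already occurs on high-dimensional round spheres.

**Proposition 2 (Curvature).** *Assume independent latents.*

(a) *If $\mathcal M$ has nonpositive sectional curvature and all $\gamma_j\le1$, then $J\le\frac16\sum_{j,k}\Delta_{j,k}^3$.*

(b) *Fix $K$ equal cells per coordinate. As $m\to\infty$, there are Lipschitz decoders into round $m$-spheres with $\gamma_j\le1+o(1)$ uniformly and*

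$$
J=\Big(\frac{\pi^2}8+o(1)\Big)\frac m{6K^2},\qquad \frac{\pi^2}{8}\approx1.234 .
$$

Table 1 compares the guarantees for constant response. By (7) and (10), offsets beat every deterministic rule when $K\ge26$ and $m$ is sufficiently large.

**Table 1:** Worst-case distortion divided by the Euclidean value $m/(6K^2)$, for $\gamma\equiv1$. All entries are proved bounds.

| $K$ | 32 | 64 | 128 | 256 |
|---|---|---|---|---|
| Any deterministic rule, $m\to\infty$ | $>1.265$ | $>1.265$ | $>1.265$ | $>1.265$ |
| Random offsets, every $m$ | $<1.204$ | $<1.098$ | $<1.048$ | $<1.024$ |

## 7 Limitations and Future Work

We characterize $\beta$ variationally and enclose it in (7), but we do not have a closed form. The limit in Theorem 1(b) has no stated rate, and its manifolds have growing dimension. It does not predict a loss on RiCoTA's low-dimensional benchmarks.

The offset guarantee assumes independent latents, which excludes overcomplete latents supported on a lower-dimensional set. All results use population responses. Finally, the lower bounds concern reconstruction. In our examples, the true code law generates the data distribution exactly, so they give no lower bound on generation error.

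## 8 Conclusion

For independent latents, incompressible flows determine what coordinatewise responses can guarantee about joint geodesic distortion in high dimension. Deterministic response-based cells pay the factor $6\beta$ in the worst case. One random offset per coordinate removes that factor as the alphabet grows.

## References

Luigi Ambrosio and Alessio Figalli. Geodesics in the space of measure-preserving maps and plans. *Archive for Rational Mechanics and Analysis*, 194, 2009.

Anonymous. RiCoTA: Riemannian Companding Token Autoencoder. Submission to ICLR 2027, 2026.

William R. Bennett. Spectra of quantized signals. *Bell System Technical Journal*, 27, 1948.

Yann Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *Journal of the American Mathematical Society*, 2, 1989.

Per Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8, 1969.

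Nathael Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Annals of Probability*, 37, 2009.

Robert M. Gray and David L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44, 1998.

Michał Kotowski and Bálint Virág. Large deviations for the interchange process on the interval and incompressible flows. *Geometric and Functional Analysis*, 32, 2022.

Minyue Li, Janusz Klejsa, and W. Bastiaan Kleijn. Distribution preserving quantization with dithering and transformation. *IEEE Signal Processing Letters*, 17, 2010.

Vinith Misra, Vivek K. Goyal, and Lav R. Varshney. Distributed scalar quantization for computing: High-resolution analysis and extensions. *IEEE Transactions on Information Theory*, 57, 2011.

Shin-ichi Ohta. Markov type of Alexandrov spaces of non-negative curvature. *Mathematika*, 55, 2009.

Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

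Mustazee Rahman, Bálint Virág, and Máté Vizer. Geometry of permutation limits. *Combinatorica*, 39, 2019.

Lucas Theis and Eirikur Agustsson. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.

Jacob Ziv. On universal quantization. *IEEE Transactions on Information Theory*, 31, 1985.

## A Proofs

Let $w$ be the Wasserstein distance on laws on $\mathbb R$ or $\mathbb R^2$ with cost $\min(1,\|x-y\|_1)$. It metrizes weak convergence, is convex in each argument, and does not increase under coordinate projection.

### A.1 Flows and the upper bound

**Lemma A.1 (Zero mean velocity).** *Every flow satisfies $\mathbb E[\dot x_t\mid x_t]=0$ for almost every $t$.*

*Proof.* For each integer $n\ge1$, the function $t\mapsto\mathbb E x_t^n$ is constant. Hence, for almost every $t$, we have $\mathbb E[x_t^{n-1}\dot x_t]=0$ for all $n$. Polynomials are dense in $L^2[0,1]$. □

*Proof of Theorem 1(a).* Choose independent flows $x^j$ for $\nu_j$, and put $V_t=(x^1_t,\dots,x^m_t)$. Then $(V_0,V_1)$ has the law of $(U,\widetilde U)$, and every $V_t$ is uniform on the cube. By Rademacher's theorem and Fubini's theorem, the chain rule holds along $V$ for almost every $t$, almost surely. Thus

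$$
J\le\int_0^1\mathbb E\,\|d\mathcal D_{V_t}[\dot V_t]\|_g^2\,dt .
$$

Conditional on $V_t$, the velocities $\dot V_{t,j}$ are independent, and they are centered by Lemma A.1. The conditional second moment of $\dot V_{t,j}$ is a function $\omega_j(t,V_{t,j})$ of coordinate $j$ alone. All cross terms vanish, leaving

$$
\mathbb E\,\|d\mathcal D_{V_t}[\dot V_t]\|_g^2=\sum_j\mathbb E\big[\Gamma_j(V_t)\,\omega_j(t,V_{t,j})\big]=\sum_j\mathbb E\big[\gamma_j(V_{t,j})\dot V_{t,j}^2\big].\tag{12}
$$

Integrate in $t$ and take the infimum over the flows. □

*Proof of Proposition 1.* Take independent copies $x^j$ of a flow for $\mathrm{Leb}\otimes\mathrm{Leb}$, independent of $C$. Let $V_{t,j}$ be the image of $x^j_t$ under the increasing affine map from $[0,1]$ onto $B_{j,C_j}$. Then $V_t$ has the law of $U$, and $(V_0,V_1)$ has the law of $(U,\widetilde U)$.

The value $V_{t,j}$ determines $C_j$ and $x^j_t$ almost surely, so the derivation of (12) still applies. Since $\Pr(C_j=k)=\Delta_{j,k}$ and velocities in that cell are multiplied by $\Delta_{j,k}$, optimizing the flow gives (11).

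For cube-root cells, $\int_{B_{j,k}}\gamma_j^{1/3}=K^{-1}\int_0^1\gamma_j^{1/3}$. Hence

$$
\Delta_{j,k}^3\inf_{B_{j,k}}\gamma_j\le\|\gamma_j\|_{1/3}/K^3,\tag{13}
$$

which gives the last assertion. □

**Lemma A.2 (Correcting straight paths).** *Let $\nu$ be a mixture of partition channels and let $(X,Y)\sim\nu$. Put $v=Y-X$ and $z_t=X+tv$. Then $z_t$ has a density $\rho_t\le2$. If $F_t$ is its distribution function, then $x_t=F_t(z_t)$ is a flow for $\nu$, and*

$$
\dot x_t=\rho_t(z_t)\big(v-\mathbb E[v\mid z_t]\big)\tag{14}
$$

*almost surely for almost every $t$.*

*Proof.* Conditional on a cell of width $\Delta$, the density of $z_t$ is at most $1/(\Delta\max(t,1-t))\le2/\Delta$. The cell has probability $\Delta$, so $\rho_t\le2$.

Since $|z_t-z_s|\le|t-s|$, the function $F_t(z)$ is Lipschitz in $(t,z)$. Also, $F_0$ and $F_1$ are the identity on $[0,1]$. Therefore $x$ is a flow for $\nu$.

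Because $z_t$ has a density, the chain rule gives $\dot x_t=(\partial_tF_t)(z_t)+\rho_t(z_t)v$ almost everywhere. The variables $x_t$ and $z_t$ determine each other almost surely. Lemma A.1 now identifies the first term as $-\rho_t(z_t)\mathbb E[v\mid z_t]$. □

In particular, $\beta$ and $a_K(\gamma)$ are finite.

### A.2 Manifolds that force incompressible motion

Fix a smooth positive $\gamma$. Extend it smoothly to $\mathbb R$, bounded above and bounded below by some $\gamma_{\min}>0$. Write $S(x)=\int_0^1\gamma(x_t)\dot x_t^2\,dt$, with $S(x)=\infty$ if $x$ is not absolutely continuous.

**Lemma A.3 (Lower semicontinuity).** *Let $x^n$ be random continuous paths in $\mathbb R$. Suppose that $x^n_t$ converges in law to $\mathrm{Leb}$ for every $t$, and that $(x^n_0,x^n_1)$ converges in law to $\nu$. Then $\liminf_n\mathbb E S(x^n)\ge\mathcal A(\nu,\gamma)$.*

*Proof.* If $\ell'=\sqrt\gamma$, then $S(x)$ is the Dirichlet energy of $\ell\circ x$. Thus $S$ is lower semicontinuous on $C[0,1]$, and the sets $\{|x_0|\le L,\ S(x)\le L\}$ are compact.

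Suppose the lower limit is finite, and pass to a subsequence attaining it. Markov's inequality makes the path laws tight. Any weak limit has uniform marginals and endpoint law $\nu$. Its expected action is at most the lower limit, by the portmanteau theorem. It is therefore a flow for $\nu$. □

*Proof of Theorem 1(b).* The upper bound follows from part (a). For the lower bound, write $a=a_K(\gamma)$. We have $a\ge\gamma_{\min}/(6K^2)>0$, because every flow for $\nu_{\mathcal P}$ satisfies $\mathbb E(x_1-x_0)^2=\frac16\sum_k\Delta_k^3$. Fix $0<\varepsilon<a/2$.

**Approximate flows.** Let $\mathcal K$ be the set of channels of partitions with at most $K$ intervals. It is compact, being a continuous image of the simplex of widths. By compactness and Lemma A.3, there is $\delta>0$ with the following property:

> (∗) If a random path satisfies $w(\mathrm{law}(x_t),\mathrm{Leb})\le3\delta$ for all $t$, and its endpoint law is within $2\delta$ of $\mathcal K$, then $\mathbb ES(x)\ge a-\varepsilon$.

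Indeed, counterexamples with $\delta\to0$ would have a subsequence whose endpoint laws converge to some $\nu\in\mathcal K$. This would contradict $\mathcal A(\nu,\gamma)\ge a$.

**The metric.** For $u\in\mathbb R^n$, let $\sigma(u)$ be the $w$-distance from the empirical law of $u_1,\dots,u_n$ to $\mathrm{Leb}$. The function $\sigma$ is $n^{-1/2}$-Lipschitz in the Euclidean norm. Changing one coordinate arbitrarily changes it by at most $1/n$.

Put $\Lambda=1+a/(\gamma_{\min}\delta^2)$. Choose a smooth $\chi:\mathbb R^n\to[1,\Lambda]$ equal to $1$ on $\{\sigma\le\delta\}$ and to $\Lambda$ on $\{\sigma\ge2\delta\}$. For $s\in\mathbb R$, let $\bar\chi_j(s)$ be the mean of $\chi$ when coordinate $j$ equals $s$ and the others are independent uniforms. This function is smooth, and

$$
1\le\bar\chi_j(s)\le1+\Lambda\Pr\big(\sigma(U)>\delta-1/n\big)=:1+\varepsilon_n .
$$

The law of large numbers gives $\varepsilon_n\to0$. Equip $\mathbb R^n$ with the metric

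$$
g=\chi(u)\sum_{j=1}^n\frac{\gamma(u_j)}{\bar\chi_j(u_j)}\,du_j^2,\tag{15}
$$

and let $\mathcal D$ be the inclusion of the cube. The metric is complete, since it is comparable to the Euclidean metric. Every response equals $\gamma$ exactly.

**Distances.** Let $u,u'\in[0,1]^n$, and suppose that the empirical law of the pairs $(u_j,u'_j)$ is within $2\delta$ of $\mathcal K$. In particular, $\sigma(u)\le2\delta$. Consider any piecewise smooth path from $u$ to $u'$, and measure its length in $g'=\chi\sum_j\gamma(u_j)du_j^2$.

Suppose the path reaches $\sigma=3\delta$. It then travels Euclidean distance at least $\delta\sqrt n$ inside $\{\sigma\ge2\delta\}$. Its squared length is at least $\Lambda\gamma_{\min}\delta^2n\ge an$.

Otherwise, parametrize it on $[0,1]$ with constant speed for $g_0=\sum_j\gamma(u_j)du_j^2$. A uniformly chosen coordinate of this path satisfies the hypotheses of (∗). Its expected action equals the squared $g_0$-length divided by $n$. Since $g'\ge g_0$, the squared $g'$-length is at least $(a-\varepsilon)n$.

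As $g\ge g'/(1+\varepsilon_n)$, the two cases give

$$
d_g^2(u,u')\ge\frac{(a-\varepsilon)n}{1+\varepsilon_n}.\tag{16}
$$

**Arbitrary partitions.** Cover $\mathcal K$ by $N$ balls of radius $\delta$ centered in $\mathcal K$. The number $N$ does not depend on $m$. Given $\mathcal P_1,\dots,\mathcal P_m$, divide the coordinates into at most $N$ groups according to a ball containing $\nu_{\mathcal P_j}$.

In a group of size $n$, the average channel lies within $\delta$ of the center, by convexity. The empirical law of the independent pairs $(U_j,\widetilde U_j)$ lies within $\delta$ of this average with probability $1-o(1)$ as $n\to\infty$, uniformly over the channels. To see this, use Kantorovich duality, take a finite uniform net of the Lipschitz test functions on $[0,1]^2$ that vanish at the origin, and apply Chebyshev's inequality to each.

Give each group the metric (15). By (16), there is $n_0$, independent of the partitions, such that every group with $n\ge n_0$ has distortion at least $(a-2\varepsilon)n$. Take the Riemannian product over all groups. Responses are unchanged and squared distances add, so

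$$
J\ge(a-2\varepsilon)(m-Nn_0).
$$

Divide by $m$, let $m\to\infty$, and then let $\varepsilon\to0$. □

### A.3 The action of deterministic cells

A flow for $\nu_{\mathcal P}$ may leave its cell at intermediate times. The next lemma shows that such excursions cannot reduce the unweighted action.

**Lemma A.4 (Rank contraction).** *Let $x$ be a random absolutely continuous path in $[0,1]$ with $\mathbb E\int\dot x^2<\infty$. Suppose that every $x_t$ has density at most $1/p$, and let $F_t$ be its distribution function. Then $y_t=F_t(x_t)$ is a flow for its endpoint law, and*

$$
p^2\,\mathbb E\int_0^1\dot y_t^2\,dt\le\mathbb E\int_0^1\dot x_t^2\,dt .
$$

*Proof.* Every $y_t$ is uniform. Fix $s<t$, and let $Q_s,Q_t$ be the quantile functions of $x_s,x_t$. By the density bound, $Q_s-p\,\mathrm{id}$ and $Q_t-p\,\mathrm{id}$ are nondecreasing.

Consider the bilinear form

$$
\mathcal B(f_1,f_2)=\mathbb E\big[f_1(y_s)\big(f_2(y_s)-f_2(y_t)\big)\big].
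$$

It is nonnegative on pairs of bounded nondecreasing functions, because the monotone coupling maximizes the expected product. Hence $\mathcal B(Q_s,Q_t)\ge p^2\mathcal B(\mathrm{id},\mathrm{id})$. Using $x_s=Q_s(y_s)$ and $x_t=Q_t(y_t)$ almost surely,

$$
\mathbb E(x_t-x_s)^2=\int_0^1(Q_t-Q_s)^2+2\mathcal B(Q_s,Q_t)\ge p^2\,\mathbb E(y_t-y_s)^2 .
$$

The function $F_t(z)$ is Lipschitz in $z$ uniformly in $t$, and it is continuous in $t$. Thus $y$ has continuous paths. For a continuous path, the sums of $(y_t-y_s)^2/(t-s)$ over dyadic partitions increase to the Dirichlet energy, which is infinite unless the path is absolutely continuous. Summing the last display and applying monotone convergence proves the lemma. □

*Proof of (5).* Condition a flow for $\nu_{\mathcal P}$ on $x_0\in B_k$. Every time marginal then has density at most $1/\Delta_k$. The endpoints are independent and uniform on $B_k$, so their ranks are independent uniforms. By Lemma A.4, the conditional action is at least $\beta\Delta_k^2$. Summing with weights $\Delta_k$ gives the lower bound.

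Rescaling a nearly optimal flow into each cell gives the upper bound. Convexity gives $\sum_k\Delta_k^3\ge K^{-2}$, with equality for equal cells. □

*Proof of (6).* Put

$$
b_K=\inf_{\mathcal P}\sum_k\Delta_k^3\inf_{B_k}\gamma .
$$

By (13), $b_K\le\|\gamma\|_{1/3}/K^2$. The mesh of nearly optimal partitions therefore tends to zero. Hölder's inequality gives

$$
\sum_k\Delta_k^3\inf_{B_k}\gamma\ge K^{-2}\Big(\sum_k\Delta_k\inf_{B_k}\gamma^{1/3}\Big)^3 .
$$

Convergence of Riemann sums now yields

$$
K^2b_K\to\|\gamma\|_{1/3}.\tag{17}
$$

Rescaled flows give $\mathcal A(\nu_{\mathcal P},\gamma)\le\beta\sum_k\Delta_k^3\sup_{B_k}\gamma$. For cube-root cells, this is at most $(\beta+o(1))\|\gamma\|_{1/3}/K^2$ by (13).

For the converse, choose a partition and a flow with weighted action at most $a_K(\gamma)+K^{-3}$. Then $\mathbb E\int\dot x^2\le c/K^2$, with $c$ depending only on $\gamma$. Define

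$$
r=K^{-1/3},\qquad G=\Big\{\int_0^1\dot x_t^2\,dt\le r^2\Big\},\qquad q_k=\Pr(G^c\mid x_0\in B_k).
$$

Call a cell *good* if $q_k\le r$. Markov's inequality gives $\Pr(G^c)\le cK^{-4/3}$. The other cells thus have total width at most $c/K$, and they contribute $O(K^{-3})$ to $\sum_k\Delta_k^3$.

For a good cell, condition on $E_k=G\cap\{x_0\in B_k\}$. This event has probability $p_k\ge(1-r)\Delta_k$, and every conditional time marginal has density at most $1/p_k$. The conditional endpoint law is within total variation $r$ of $\mathrm{Unif}(B_k)^{\otimes2}$. Its marginal distribution functions are therefore within $r$ of the affine map from $B_k$ onto $[0,1]$.

It follows that the rank process of Lemma A.4 has endpoint law within $w$-distance $3r$ of $\mathrm{Leb}\otimes\mathrm{Leb}$. By Lemma A.3 with weight $1$, its unweighted action is at least $\beta-o(1)$, uniformly over good cells.

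On $G$, the path stays within $r$ of its starting point. Hence $\gamma(x_t)\ge(1-o(1))\inf_{B_k}\gamma$ on $E_k$, again uniformly. Lemma A.4 now gives

$$
\mathbb E\big[\mathbf 1_{E_k}S(x)\big]\ge(\beta-o(1))\,p_k^3\inf_{B_k}\gamma .
$$

Summing over good cells yields $a_K(\gamma)+K^{-3}\ge(\beta-o(1))\big(b_K-O(K^{-3})\big)$. Apply (17). □

### A.4 Bounds on the mixing constant

*Lower bound in (7).* For a flow with independent endpoints, $e_t=\sqrt{12}\,(x_t-\tfrac12)$ is a curve on the unit sphere of $L^2$. Its squared length is at most $12\,\mathbb E\int\dot x^2$. Since $e_0\perp e_1$, continuity gives a time $t$ with

$$
\langle e_t,e_0\rangle=\langle e_t,e_1\rangle=:c .
$$

Let $T=x_0+x_1$, and let $F$ be its triangular distribution function. Among uniform variables, $F(T)$ has the largest covariance with $T$. Thus

$$
2c=12\operatorname{Cov}(x_t,T)\le12\operatorname{Cov}(F(T),T)=6\int_0^2F(1-F)=12\int_0^1\Big(\frac{s^2}2-\frac{s^4}4\Big)ds=\frac75 .
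$$

Both portions of the curve have length at least $\arccos(7/10)$. Hence $12\beta\ge4\arccos^2(7/10)$. □

*Upper bound in (7).* Apply Lemma A.2 to independent uniforms $X,Y$. For $0<t\le1/2$, put $r=t/(1-t)$, and let $f_r$ be the density of $T=X+rY$. We have $z_t=(1-t)T$ and $v=(Y-z_t)/(1-t)$. Equation (14) gives

$$
\mathbb E\dot x_t^2=\Big(\frac{dr}{dt}\Big)^2\,\mathbb E\big[f_r(T)^2\operatorname{Var}(Y\mid T)\big].
$$

On $[r,1]$, the density is $1$ and the conditional variance is $1/12$. At a point of either end interval where the density is $\xi$, the conditional variance is $\xi^2/12$. The last expectation therefore equals

$$
\frac{1-r}{12}+2r\int_0^1\frac{\xi^5}{12}\,d\xi=\frac{1-2r/3}{12}.
$$

The range $t\ge1/2$ is symmetric. A deterministic time change makes $\mathbb E\dot x_t^2$ constant and preserves the flow property. The resulting action is

$$
\Big(2\int_0^1\sqrt{\frac{1-2r/3}{12}}\,dr\Big)^2=\frac{(1-3^{-3/2})^2}{3}.
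$$

This completes the proof of Theorem 2. □

### A.5 Random offsets

*Proof of Theorem 3.* The distortion is linear in each channel. Averaging over independent offsets therefore gives $J(\bar\nu_K,\dots,\bar\nu_K)$, to which (4) applies. Using the flow of Lemma A.2 and bounding a conditional variance by a second moment,

$$
\mathcal A(\bar\nu_K,\gamma)\le\int_0^1\mathbb E\big[\gamma(x_t)\rho_t(z_t)^2v^2\big]\,dt.\tag{18}
$$

Put $h=1/(K-1)$. Let $\tau_t$ be the density of $(1-t)X'+tY'$ for independent uniforms $X',Y'$. It is continuous for $0<t<1$. If $\xi_\theta(z)\in[0,1]$ is the relative position of $z$ in its cell, then

$$
\rho_t(z)=\mathbb E_\theta\,\tau_t(\xi_\theta(z)).\tag{19}
$$

When $A(z)\in[h,1-h]$, the relative position of $A(z)$ in the image of that cell under $A$ is exactly uniform.

**General companders.** Since $\lambda$ is uniformly continuous and positive, the two relative positions differ by $o(1)$ as $K\to\infty$, uniformly. By (19), $\rho_t(z)\to1$ for all $t,z\in(0,1)$. Since $\rho_t\le2$, bounded convergence gives

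$$
\int_0^1\mathbb E\,|\rho_t(z_t)^2-1|\,dt\to0 .
$$

Every cell has width at most $\Delta_*=h/\min\lambda$, so $K^2v^2$ is bounded. Also, $|z_t-X|\le\Delta_*$ implies $|F_t(z)-z|\le\Delta_*$ on $[0,1]$, and hence $|x_t-X|\le2\Delta_*$. Thus $K^2$ times the right side of (18) equals $K^2\mathbb E[\gamma(X)v^2]+o(1)$.

A cell of width $\Delta$ contributes $\Delta^3/6$ to $\mathbb Ev^2$. Each full cell satisfies $\int_B\lambda=h$, and the two end cells contribute $O(K^{-3})$. Riemann sums, uniformly in $\theta$, give

$$
K^2\mathbb E[\gamma(X)v^2]\to\frac16\int_0^1\frac{\gamma}{\lambda^2}.
$$

This proves (8). Taking $\lambda\propto\gamma^{1/3}$ in (8) and applying (4) gives the upper bound in (9), uniformly in $m$.

**Lower bound for randomized rules.** Take the Euclidean decoder $\mathcal D(u)=(\ell(u_j))_{j\le m}$ with $\ell'=\sqrt\gamma$. It belongs to $\mathcal R_m(\gamma)$, and every choice of partitions has $J\ge mb_K/6$. Equation (17) completes (9). When $\gamma\equiv1$, we have $b_K=K^{-2}$, which gives the lower bound in (10).

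**Constant response.** Take $\lambda\equiv1$ and $K\ge3$. By (19), $\rho_t=1$ on $[h,1-h]$. There are $K-2$ full cells and two end cells of widths $\theta h$ and $(1-\theta)h$, so

$$
\mathbb Ev^2=\frac{h^3}6\Big(K-\frac32\Big).
$$

Only the first two cells meet $[0,h)$. The first contributes $\mathbb E(\theta h)^3/6=h^3/24$ to $\mathbb E[v^2\mathbf 1_{\{z_t<h\}}]$.

In the second cell, $z_t=h(\theta+\xi)$, where the relative position $\xi$ and the displacement $v$ are jointly independent of $\theta$. Given $(\xi,v)$, the probability that $z_t<h$ is $1-\xi$. Reflection in the cell preserves $v^2$ and sends $\xi$ to $1-\xi$. This cell therefore contributes half of $h^3/6$.

The left boundary layer contributes $h^3/8$ in total, and the right layer is symmetric. Since $\rho_t^2\le4$, equation (18) yields

$$
\mathcal A(\bar\nu_K,1)\le\frac{h^3}6\Big(K-\frac32\Big)+3\cdot\frac{h^3}4=\frac{K+3}{6(K-1)^3}.
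$$

Together with (4), this proves (10). □

### A.6 Curvature

*Proof of Proposition 2(a).* Lift $\mathcal D$ to the universal cover. This preserves responses and does not decrease distances, so we may assume that $\mathcal M$ is a Hadamard manifold.

Such manifolds have Enflo type 2 with constant 1 (Enflo, 1969; see Ohta, 2009). That is, for every $\Phi:\{0,1\}^m\to\mathcal M$ and uniform $\epsilon\in\{0,1\}^m$,

$$
\mathbb E\,d_g^2(\Phi(\epsilon),\Phi(\mathbf 1-\epsilon))\le\sum_j\mathbb E\,d_g^2(\Phi(\epsilon),\Phi(\epsilon\oplus e_j)).
$$

Apply this to $\mathcal D$ on the discrete cube whose $j$th coordinate is either $U_j$ or $\widetilde U_j$. The pairs are independent and exchangeable, so $J$ is at most the sum of the distortions from resampling one coordinate. By Cauchy–Schwarz and independence, the $j$th such distortion is at most

$$
\mathbb E\Big[(\widetilde U_j-U_j)\int_{U_j}^{\widetilde U_j}\gamma_j\Big]\le\mathbb E(\widetilde U_j-U_j)^2=\frac16\sum_k\Delta_{j,k}^3 .\qquad\square
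$$

*Proof of Proposition 2(b).* Define

$$
\zeta(u)_j=\operatorname{dist}\big(u_j,\tfrac2K\mathbb Z\big)-\tfrac1{2K}.
$$

On every box, $\zeta$ is an isometry onto $[-\frac1{2K},\frac1{2K}]^m$. Thus $Z=\zeta(U)$ and $Z'=\zeta(\widetilde U)$ are independent and uniform on this cube.

Put $L^2=\mathbb E|Z|^2=m/(12K^2)$. Map $\mathbb R^m$ into the round $m$-sphere of radius $L$ by

$$
f(z)=L\Big(\frac z{|z|}\sin\alpha,\ \cos\alpha\Big),\qquad\alpha=\pi\min\Big(\frac{|z|}L,\frac12\Big),
$$

extended continuously at $0$. This map is $\pi$-Lipschitz. For $|z|>L/2$, it is radial projection onto the equator, and its differential has norm at most $L/|z|$.

Let $\mathcal D=f\circ\zeta$. We have $|Z|/L\to1$ in probability, uniformly after conditioning on any one coordinate. Hence $\gamma_j\le1+o(1)$ uniformly.

Also, $\langle Z,Z'\rangle/L^2\to0$ in probability. The bounded ratio $d_g(f(Z),f(Z'))/L$ therefore tends to $\pi/2$ in probability, and

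$$
J=\Big(\frac{\pi^2}4+o(1)\Big)L^2=\Big(\frac{\pi^2}8+o(1)\Big)\frac m{6K^2}.\qquad\square
$$
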